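# A Finite Ensemble of Energy Loads under Mean Field Control as a One-Dimensional Plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Mean Field Control* speeds up the recovery of an infinite ensemble of on/off loads. We ask what a *finite* ensemble recovers to, for identical loads with equal heating and cooling speeds. Let $r$ be the switching rate, $\tau$ the cycling period and $s$ the feedback gain. For any fixed number of loads and feedback that is linear to leading order, we prove that the steady state tends to the Gibbs measure of a *one-dimensional Coulomb plasma* as $r\tau\to\infty$ with $\gamma=s(1+r\tau/4)$ fixed. The consumption is the electric field of this plasma, and its limiting distribution is found exactly. We then take the number of loads to infinity first, starting from the mean-field steady state, and compute the noise floor of the consumption at any gain, including for power-law feedback. For $r\tau\gg1+s$, feedback multiplies the variance by the screening factor $\tanh\sqrt\gamma/\sqrt\gamma$. If also $\gamma\gg1$, no controller spending the same relative-entropy effort gets below $86\%$ of this variance, even if it observes and addresses every load individually.

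## I. Introduction

This paper concerns the fluctuations that remain in an ensemble of thermostatic loads after it has recovered from demand response. The setting is that of Métivier and Chertkov [1]: 1) Identical air conditioners cycle across a comfort zone. 2) A device that leaves the zone switches after a random delay. 3) An aggregator meters the total consumption and broadcasts it. 4) Every device adjusts its switching rate to this one number. The scheme is called Mean Field Control (MFC).

Random delays [2] and diversity of the loads [3] were shown earlier to help mixing. Ref. [1] found that MFC can make the consumption relax much faster than the distribution of the devices, and Ref. [4] found this "super-relaxation" in a discrete model too. These analyses concern infinitely many devices. The simulations of $N$ devices in [1] end on a plateau of order $N^{-1/2}$, which is attributed there to the law of large numbers. The feedback acts on this sampling noise as well, however, and correlates the devices. What is the steady state of the finite ensemble? How high is the plateau, and could an aggregator lower it much by giving up the customers' privacy?

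Section II identifies the steady state in a fast-switching limit, and Section III computes the plateau of a large ensemble. Section IV compares it with what any controller can achieve.

The closest earlier work we know is by Chen, Bušić and Meyn [5]. They describe finite populations of finite-state loads by a state-space model with martingale noise, and use it for filtering and variance estimates. Section III A is a calculation of that kind. Relative entropy as a cost of control comes from [6,7]. The one-dimensional plasma was solved by Lenard and by Edwards and Lenard [8]. We borrow their transfer operator, and the Mathieu function that results is theirs. The plasma's dependence on a fractional boundary charge is also known [9,10]. Our phase variable is a mean-return-time phase in the sense of [11], and Gibbs states of noisy phase oscillators are familiar from the Kuramoto model [12]. The contributions here are the derivation of the plasma from the switching dynamics, the resulting laws for the consumption, and the comparison with arbitrary controllers.

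### A. Model

Device $i$ has temperature $x_i$ and mode $\sigma_i=+1$ (on) or $-1$ (off), with $\dot x_i=-v\sigma_i$. The comfort zone is $[x_\downarrow,x_\uparrow]$, and $\tau=2(x_\uparrow-x_\downarrow)/v$. Put $\xi=(x_\downarrow-x)/v$ for a device that is on, and $\xi=(x-x_\uparrow)/v$ for one that is off. Then $\dot\xi=1$, and a switch acts by

$$(\xi,\sigma)\mapsto(-L-\xi,-\sigma),\qquad L=\tau/2 .$$

A device is *overdue* if $\xi>0$ and *returning* if $\xi<-L$. We write $\chi_i=\mathbf 1\{\xi_i>0\}$. The consumption is measured by

$$M=\sum_{i=1}^N\sigma_i,\qquad m=M/N .$$

Under MFC, device $i$ switches at rate $\chi_ig_i$, where $g_i=g(\sigma_im)$. The function $g\ge0$ is bounded on $[-1,1]$ and satisfies

$$g(m)=r(1+sm)+O(m^2),\qquad s\ge0. \tag{1}$$

Examples are $r(1+sm)$ with $s\le1$, $re^{sm}$, and the power law $r(1+m)^s$ of [1]. (In the spectra and simulations of [1] this exponent is called $s/2$.) The ensemble with $g\equiv r$ is called *free*.

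Two dimensionless parameters will be used:

$$h=\frac1{1+r\tau/4},\qquad \gamma=\frac sh. \tag{2}$$

Our unit of time is the mean interval $L+2/r$ between switches of a free device, so that $r=2/h$ and $L=1-h$.

In the steady state $P^{\rm st}$ of a free device, $\sigma$ is a fair sign and $\xi$ is independent of it. The density $w(\xi)$ equals $e^{r(\xi+L)}$ for $\xi<-L$, $1$ on $[-L,0]$, and $e^{-r\xi}$ for $\xi>0$. This is also the mean-field steady state of [1], and $h$ is its fraction of devices outside the comfort zone.

## II. Analysis of the Finite Ensemble

### A. Steady state

Assign to each device the phase

$$\psi=-|\xi|+\tfrac12(1+\sigma)\ \in\ \mathbb T=\mathbb R/2\mathbb Z .$$

It moves with velocity $1-2\chi$, and at a switch it jumps forward by exactly $h$. Inside the comfort zone $\sigma=\operatorname{sq}\psi$, where $\operatorname{sq}\psi=\operatorname{sgn}\sin\pi\psi$. For $\psi\in\mathbb T^N$ define

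$$\mathcal M(t)=\sum_j\operatorname{sq}(\psi_j+t),\qquad U(\psi)=\int_0^1\mathcal M(t)^2dt,\qquad \nu(d\psi)\propto e^{-\gamma U/2N}d\psi. \tag{3}$$

For almost every $\psi$, the $j$th term of $\mathcal M$ has one jump in $(0,1)$. Call its time $t_j$ and its size $2q_j$, with $q_j=\pm1$. Then

$$\mathcal M(t)=\sum_jq_j\operatorname{sgn}(t-t_j),\qquad U=\sum_{i,j}q_iq_j\,(1-2|t_i-t_j|).$$

Thus $\nu$ is the Gibbs measure of a one-dimensional Coulomb gas. Scheduled switchings on and off are its positive and negative charges. The scheduled consumption $\mathcal M$ is its electric field, subject to $\mathcal M(1)=-\mathcal M(0)$.

**Theorem 1.** *Fix $N$ and $\gamma\ge0$, and let $h\to0$. Suppose that $g(m)=r[1+\gamma hm+o(h)]$ uniformly in $m$, as holds for $r(1+sm)$ and $re^{sm}$ with $s=\gamma h$. Then, for any choice of steady states of the $N$-device process, $(\psi,M)$ converges in law to $(\psi,\mathcal M(0))$ with $\psi$ distributed according to $\nu$.*

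Steady states exist for small $h$ by the Krylov–Bogolyubov argument, since the process is Feller and its overdue periods have uniformly exponential tails.

*Proof.* Pass to a subsequence along which the law of $\psi$ converges to some $\mu$. We show that $\mu=\nu$. Call a function or measure on $\mathbb T^N$ *invariant* if a common shift of all phases preserves it.

*Step 1: the stationarity identity.* For smooth invariant $f$ we have $\sum_i\partial_if=0$, so stationarity gives

$$\sum_i\mathbb E\,\chi_i\big[g_i\big(f(\psi+he_i)-f(\psi)\big)-2\partial_if\big]=0 .$$

Use $2=rh$ and $(1-r/g_i)/h=\gamma\sigma_im+o(1)$, expand in $h$, and divide by $h^2$:

$$\sum_i\mathbb E\,\chi_ig_i\big[\tfrac12\partial_i^2f+\gamma\sigma_im\,\partial_if+o(1)\big]=0. \tag{4}$$

The error is uniform in the state. Since $\chi_ig_i$ is the switching intensity, every bounded function $G$ of the state satisfies

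$$\mathbb E[\chi_ig_iG]=\mathbb E\sum_{t\in[0,1]:\ i\text{ switches at }t}G(t^-). \tag{5}$$

Switches of one device are more than $L$ apart, so this sum has at most two terms when $h<1/2$.

*Step 2: one half-cycle.* Equation (5) with $G=1$ gives $\mathbb P(\xi_i>0)=O(h)$. The distance to the comfort zone grows while a device is overdue and shrinks at the same speed while it returns. Stationarity therefore gives $\mathbb P(\xi_i<-L)=\mathbb P(\xi_i>0)$.

The difference $\psi_j(t)-\psi_j(0)-t$ equals $h$ times the number of switches, minus twice the time spent overdue. Its largest absolute value on $[0,1]$ thus has mean $O(h)$. Hence $\mu$ is invariant, and its one-dimensional marginals are uniform.

It follows that, with probability tending to one, every $\xi_j(0)$ lies in $(-1+\sqrt h,-\sqrt h)$. Also, since $g\ge1/h$ for small $h$, with probability tending to one the first overdue period of every device is shorter than $\sqrt h$. On the intersection of these events each device switches exactly once in $[0,1]$. So (5) yields

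$$\mathbb E[\chi_ig_if]\to\int f\,d\mu\quad\text{for continuous invariant }f. \tag{6}$$

*Step 3: phase differences have no atoms.* For $i\ne j$ take $f=\varphi(\psi_i-\psi_j)$ in (4). By (6),

$$\Big|\int\varphi''(\psi_i-\psi_j)\,d\mu\Big|\le2\gamma\|\varphi'\|_\infty .$$

Let $\varphi''$ be a smooth bump of height one and width $\delta$ centered at $c$, minus its mean. Then $\|\varphi'\|_\infty=O(\delta)$. Letting $\delta\to0$ gives $\mu(\psi_i-\psi_j=c)=0$.

*Step 4: the force.* On the event of Step 2, $\sigma_j(t)=\operatorname{sq}\psi_j(t)$ throughout $[0,1]$, unless $\psi_j(t)$ is within $\sqrt h$ of an integer. Just before device $i$ switches, $\psi_i$ is within $\sqrt h$ of $(1+\sigma_i)/2$. By Step 3, with probability tending to one, all differences $\psi_i-\psi_j$ with $j\ne i$ are at that moment farther than $2\sqrt h$ from the integers. Then $\sigma_i\sigma_j=\operatorname{sq}(\psi_i-\psi_j)$, so

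$$\sigma_iM=1+F_i(\psi),\qquad F_i=\sum_{j\ne i}\operatorname{sq}(\psi_i-\psi_j).$$

The function $F_i$ is bounded, invariant and continuous $\mu$-almost everywhere, so we can pass to the limit in (4) using (5). The constant $1$ drops out because $\sum_i\partial_if=0$, which leaves

$$\int\Big(\tfrac12\Delta f+\frac\gamma NF\cdot\nabla f\Big)d\mu=0. \tag{7}$$

Averaging over common shifts extends (7) to all smooth $f$.

We have $U=\sum_{i,j}W(\psi_i-\psi_j)$, where $W(u)=1-2|u|$ on $[-1,1]$. Hence $\nabla U=-4F$, and the drift in (7) is $\frac12\nabla\log\nu$.

*Step 5: uniqueness.* Let $\mu_\varepsilon$ be the convolution of $\mu$ with a smooth nonnegative approximate identity. Mollify (7) and test it against $\mu_\varepsilon$. Since $F$ is bounded, this gives $\|\nabla\mu_\varepsilon\|_2\le C\|\mu_\varepsilon\|_2$. The Fourier coefficients of $\mu_\varepsilon$ are uniformly bounded, so also $\|\mu_\varepsilon\|_2^2\le C_R+R^{-2}\|\nabla\mu_\varepsilon\|_2^2$ for every $R$.

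Taking $R>2C$ shows that $\mu$ has a density in $H^1$. The density of $\nu$ is positive and Lipschitz, so $\rho=d\mu/d\nu$ is in $H^1$ as well. Now (7) reads $\int\nabla f\cdot\nabla\rho\,d\nu=0$ for all $f\in H^1$, and $f=\rho$ gives $\mu=\nu$.

Finally, $M=\sum_j\operatorname{sq}\psi_j$ with probability $1-O(h)$, and this function is continuous $\nu$-almost everywhere. ∎

Two remarks may help. First, the devices are driven around a cycle, yet their relative phases settle into an equilibrium measure. The random delays supply the temperature, and the broadcast supplies the Coulomb force. Second, the power law has $g/r=1+s\log(1+m)+o(s)$ as $s\to0$, so Theorem 1 does not cover it. Sections III and IV do.

### B. Distribution of the consumption

On $\ell^2(N+2\mathbb Z)$, let $\hat\ell$ be multiplication by the index $\ell$, and let $(\mathsf Ac)_\ell=\frac12(c_{\ell+2}+c_{\ell-2})$. For $\zeta,\beta>0$ the operator $\zeta\mathsf A-\beta\hat\ell^2$ has compact resolvent. By the Perron–Frobenius theorem, its top eigenvalue $p(\zeta)$ is simple and has a positive, even, unit eigenvector $c(\zeta)$.

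The function $p$ is convex and $p'=\langle c,\mathsf Ac\rangle>0$. Hence $\zeta p'(\zeta)=1$ has a unique solution $\zeta_*>0$. The series $Y(x)=\sum_\ell c_\ell e^{i\ell x}$ solves Mathieu's equation $\beta Y''+\zeta\cos(2x)Y=pY$.

**Theorem 2.** *Let $M$ have the limit law of Theorem 1.*

*(a) For every $N$, $\mathbb P(M=\ell)$ is proportional to the coefficient of $\zeta^N$ in*

$$\big\langle\ell\big|\exp\big(\zeta\mathsf A-\tfrac{\gamma}{2N}\hat\ell^2\big)\big|-\ell\big\rangle .$$

*(b) If $N\to\infty$ with $\gamma$ fixed, then $M/\sqrt N$ converges, in law and in second moment, to a centered Gaussian of variance*

$$\sum_{n\in2\mathbb Z+1}\frac4{\pi^2n^2+4\gamma}=\frac{\tanh\sqrt\gamma}{\sqrt\gamma}. \tag{8}$$

*(c) If $N\to\infty$ with fixed parity and $\gamma=2\beta N^2$, where $\beta>0$ is fixed, then $M$ converges in law without rescaling: $\mathbb P(M=\ell)\to c_\ell(\zeta_*)^2$.*

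*Proof.* (a) Under the uniform measure on $\mathbb T^N$, the $t_j$ are uniform, the $q_j$ are fair signs, and all are independent. The event $\mathcal M(0)=\ell$ says that the walk with steps $2q_j$ leads from $\ell$ to $-\ell$. After ordering the $t_j$, the expectation of $e^{-\gamma U/2N}$ on this event is $N!$ times the $N$th coefficient in the Dyson series of the stated matrix element.

(b) In a separable Hilbert space, normalized sums of i.i.d. centered square-integrable vectors converge in law to the Gaussian with the same covariance [13]. Apply this in $\mathbb R\times L^2(0,1)$ to $(\mathcal M(0),\mathcal M)/\sqrt N$ under the uniform measure. The limit is $(X(0),X)$, where $X$ has covariance $W$:

$$X(t)=\sum_{n\in2\mathbb Z+1}\frac2{\pi|n|}\eta_ne^{i\pi nt}.$$

Here $\eta_{-n}=\bar\eta_n$, and the $\eta_n$ with $n>0$ are independent standard complex Gaussians.

The weight $\exp(-\frac\gamma2\int_0^1X^2)$ is bounded and continuous, and $\mathcal M(0)/\sqrt N$ has bounded fourth moments. The weighted law and second moment therefore converge. The weight changes $\mathbb E|\eta_n|^2$ to $\pi^2n^2/(\pi^2n^2+4\gamma)$, which gives the sum in (8). Its value is the partial fraction expansion of $\tanh$.

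(c) Let $\mathsf T(\zeta)=\exp(\zeta\mathsf A-\beta\hat\ell^2)$. Its Dyson series shows that it is entire with values in the trace class. Let $\mathsf R$ be the reflection $\ell\mapsto-\ell$. By (a) and Cauchy's formula,

$$\mathbb P(M=\ell)=\frac{J(|\ell\rangle\langle\ell|\mathsf R)}{J(\mathsf R)},\qquad J(\mathsf B)=\int_{-\pi/2}^{\pi/2}\operatorname{Tr}\big[\mathsf B\,\mathsf T(\zeta_*e^{i\theta})^N\big]e^{-iN\theta}d\theta .$$

Half the circle suffices, because only powers of $\zeta$ with the parity of $N$ occur.

The numerical range bound $\|\mathsf T(\zeta)\|\le e^{p(\operatorname{Re}\zeta)}$ makes the range $|\theta|\ge\delta$ exponentially small compared with $e^{Np(\zeta_*)}$. For $\delta$ small and $|\theta|<\delta$, the simple top eigenvalue and its projection $\Pi(\zeta)$ continue analytically. There $\mathsf T^N=e^{Np(\zeta)}\Pi(\zeta)$, up to a trace-norm error that is exponentially small in the same sense. The choice of $\zeta_*$ gives

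$$p(\zeta_*e^{i\theta})-i\theta=p(\zeta_*)-\tfrac12\big(1+\zeta_*^2p''(\zeta_*)\big)\theta^2+O(\theta^3).$$

Laplace's method now yields $J(\mathsf B)=C_N(\langle c,\mathsf Bc\rangle+o(1))$, with $c=c(\zeta_*)$ and $C_N$ independent of $\mathsf B$. Since $\mathsf Rc=c$, the ratio tends to $c_\ell^2$. ∎

In regime (c) the number of running devices fluctuates by $O(1)$ rather than $\sqrt N$. Its distribution depends on the parity of $N$, however large $N$ is.

## III. Analysis of the Large Ensemble

### A. Fluctuations around the stationary solution

We now take $N\to\infty$ first, at fixed $h$ and $s$. Define

$$\phi(z)=\frac{re^{-zL}}{r+2z},\qquad \hat k(z)=\frac2{r+z}\cdot\frac{1-\phi\,\frac{r-z}{r+z}}{1+\phi}, \tag{9}$$

and, at $z=i\omega$,

$$S_0(\omega)=|\hat k|^2+\Big|\frac{4\omega\phi}{(r^2+\omega^2)(1+\phi)}\Big|^2,\qquad S_s(\omega)=\frac{S_0(\omega)}{|1+s\hat k|^2}. \tag{10}$$

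**Theorem 3.** *Let $g$ satisfy (1), and let the devices start independently from $P^{\rm st}$.*

*(a) For every $h\in(0,1)$, $s\ge0$ and $t\ge0$, the variable $M(t)/\sqrt N$ converges as $N\to\infty$, in law and in second moment, to a centered Gaussian. As $t\to\infty$, its variance tends to*

$$V=\frac1{2\pi}\int_{\mathbb R}S_s(\omega)\,d\omega. \tag{11}$$

*(b) If $h\to0$ and $sh\to0$, with no other restriction on $\gamma=s/h$, then*

$$V=(1+o(1))\frac{\tanh\sqrt\gamma}{\sqrt\gamma}.$$

*Proof of (a). Step 1: one free device.* A free device started at $(\xi,\sigma)$ has $\mathbb E\sigma(t)=\sigma a_t(\xi)$ for a function $|a_t|\le1$. Put

$$b_t(\xi)=a_t(\xi)+a_t(-L-\xi),\qquad k(t)=r\int_0^\infty e^{-r\xi}b_t(\xi)\,d\xi .$$

The Laplace transform in $t$ of the backward equation is

$$z\hat a-\partial_\xi\hat a+r\chi\hat b=1. \tag{12}$$

For $\operatorname{Re}z>0$ its bounded continuous solution is

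$$\hat a=\frac1z+\alpha e^{z\xi}\quad(\xi\le0),\qquad \hat a=\frac{z-r}{z(z+r)}-\alpha\phi e^{-z\xi}\quad(\xi\ge0),$$

where $\alpha=-2r/[z(z+r)(1+\phi)]$. Hence, for $\xi>0$,

$$\hat b=\frac2{r+z}\Big(1-\frac{2\phi}{1+\phi}e^{-z\xi}\Big),$$

and $k$ has the transform (9).

On $\operatorname{Re}z\ge0$ we have $|\phi|<1$, except that $\phi(0)=1$. The singularity of $\hat a$ at $z=0$ is removable. So the transform $\int w\hat a\,d\xi$ of the stationary autocovariance of $\sigma$ is continuous up to the imaginary axis, and twice its real part there is the spectral density.

Multiply (12) at $z=i\omega$ by $w\bar{\hat a}$, integrate by parts and take real parts. This gives

$$2\operatorname{Re}\int w\hat a\,d\xi=r\int_0^\infty e^{-r\xi}|\hat b|^2d\xi=S_0(\omega).$$

Thus $S_0$ is the spectral density of a free device.

*Step 2: stability.* For real $\omega\ne0$ let $\theta_j=\arctan(j|\omega|/r)$. Then $|\phi|=\cos\theta_2$. The numerator and denominator of the last fraction in (9) each have argument at most $\pi/2-\theta_2$ in absolute value. Therefore

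$$|\arg\hat k(i\omega)|\le\theta_1+\pi-2\theta_2<\pi .$$

Also $\hat k$ vanishes at zero and at infinity. By the argument principle, $1+s\hat k$ has no zeros in $\operatorname{Re}z\ge0$.

Consequently $\hat\varrho=s\hat k/(1+s\hat k)$ is analytic in a slightly larger half-plane, where it equals $2s/(r+z)+O(|z|^{-2})$. Its inverse transform $\varrho$ decays exponentially.

*Step 3: coupling.* Drive the controlled and free ensembles by the same Poisson random measures, from the same initial state. Let $M^0$ be the free consumption. Let $D(t)$ count the devices whose two copies have differed by time $t$.

Then $|M-M^0|\le2D$, and $D$ has intensity at most $\sum_i|g_i-r|\le C|M|$. Since $\mathbb E|M^0|^4\le3N^2$, Gronwall's inequality gives

$$\mathbb ED^4+\mathbb EM^4=O(N^2). \tag{13}$$

This and the following estimates are uniform on bounded time intervals.

Let $\mathcal N_i$ count the switches of device $i$. Differentiating $\sigma_i(u)a_{t-u}(\xi_i(u))$ along a trajectory gives the exact identity

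$$M(t)=\sum_i\sigma_i(0)a_t(\xi_i(0))-\sum_i\int_0^t\sigma_ib_{t-u}(\xi_i)\,(d\mathcal N_i-r\chi_i\,du),$$

with integrands evaluated at $u^-$. Subtract the same identity for $M^0$. The initial terms cancel. By the Itô isometry, the difference of the martingale parts has second moment at most $C\int_0^t\mathbb E(D+|M|)\,du=O(\sqrt N)$.

What remains is the drift $-\int_0^t\sum_i\chi_ib_{t-u}(\xi_i)\,\sigma_i(g_i-r)\,du$. In it, $\sigma_i(g_i-r)=rsm+O(m^2)$. By (13) and the independence of the free devices,

$$\frac rN\sum_i\chi_ib_{t-u}(\xi_i)=k(t-u)+O_{L^4}(N^{-1/2}).$$

Hence $M+s\,k*M=M^0+O_{L^2}(N^{1/4})$, that is,

$$M=M^0-\varrho*M^0+O_{L^2}(N^{1/4}).$$

The main term is a sum of $N$ i.i.d. bounded centered variables, which proves the Gaussian limit. Since $\varrho$ is integrable, the limiting variance tends to $\frac1{2\pi}\int|1-\hat\varrho|^2S_0\,d\omega$ as $t\to\infty$. This is (11). ∎

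### B. Asymptotic analysis of the noise floor

*Proof of Theorem 3(b).* Set $y=\omega/r$, $\kappa=sh$ and $B=(1-iy)/(1+iy)$. Then (10) becomes

$$S_s=\frac{h^2}{1+y^2}\cdot\frac{|1-\phi B|^2+4y^2|\phi|^2/(1+y^2)}{|A_1+\phi A_2|^2},$$

with $A_1=1+\kappa/(1+iy)$ and $A_2=1-\kappa B/(1+iy)$.

Fix a small $\delta$ and let $h,\kappa\le\delta^3$. For $|y|\le2\delta$ write $\phi A_2/A_1=e^{-\epsilon-i\vartheta}$, with $\vartheta=0$ at $\omega=0$. Taking logarithms gives

$$\epsilon=2(y^2+\kappa)(1+O(\delta)),\qquad \frac{d\vartheta}{d\omega}=1+O(h),\qquad \phi B=e^{-i\vartheta}+O(\delta).$$

Consider an odd $n$ with $|n|\le\delta/h$. On $|\vartheta-\pi n|\le\delta$ these estimates give the line shape

$$S_s=(1+O(\delta))\frac{4h^2}{\epsilon_n^2+(\vartheta-\pi n)^2},\qquad \epsilon_n=\frac{h^2}2(\pi^2n^2+4\gamma). \tag{14}$$

On $\delta\le|\vartheta-\pi n|\le\pi$ they give $S_s=O(h^2/(\vartheta-\pi n)^2)$. Since $\epsilon_n=O(\delta^2)$, the whole interval $|\vartheta-\pi n|\le\pi$ contributes to $V$ the amount

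$$(1+O(\delta))\frac{2h^2}{\epsilon_n}=(1+O(\delta))\frac4{\pi^2n^2+4\gamma}.$$

All remaining frequencies have $|y|\ge\delta$. There $|A_1+\phi A_2|\ge1-|\phi|-2\kappa\ge\delta^2$, so they contribute $O(h/\delta^4)$. The terms of (8) with $|n|>\delta/h$ sum to $O(h/\delta)$. Thus

$$V=(1+O(\delta))\frac{\tanh\sqrt\gamma}{\sqrt\gamma}+O(h/\delta^4).$$

The last term is negligible because $h\sqrt\gamma/\tanh\sqrt\gamma\le h+\sqrt{sh}\to0$. Now let $\delta\to0$. ∎

The two orders of limits, in Theorems 2(b) and 3(b), give the same answer. For $1/(r\tau)\ll s\ll r\tau$, the fraction of running devices has standard deviation asymptotic to

$$(2N)^{-1/2}(sr\tau)^{-1/4},$$

against $\frac12N^{-1/2}$ for independent devices. In this range, faster switching at a fixed gain improves comfort and also lowers the noise.

The plasma also suggests a reading of super-relaxation. Odd harmonics of the phase distribution describe the charge density, and even harmonics describe the neutral density. They correspond to the "$-$" and "$+$" branches of [1]. Only charge produces a field, and screening it adds the same amount $2h^2\gamma$ to every width $\epsilon_n$ in (14). To leading order, this is the shift of the "$-$" branch found in [1].

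## IV. Comparison with Arbitrary Controllers

A *strategy* is a choice, for every $N$, of non-anticipating switching rates $g_i(t)$ for the overdue devices. The rates may differ between devices and depend on the full history of all temperatures and modes. As before, the devices start independently from $P^{\rm st}$.

The *effort* on $[0,t]$ is the relative entropy of the law of the trajectories with respect to the free ensemble,

$$\mathcal K_{N,t}=\mathbb E\int_0^t\sum_i\chi_i\Big(g_i\log\frac{g_i}r-g_i+r\Big)du .$$

The effort rate and noise floor of the strategy are

$$\bar{\mathcal K}=\limsup_{t\to\infty}\limsup_{N\to\infty}\frac{\mathcal K_{N,t}}t,\qquad \bar V=\limsup_{t\to\infty}\limsup_{N\to\infty}\frac1{Nt}\int_0^t\mathbb EM^2du .$$

**Theorem 4.** *(a) MFC with any law (1) has $\bar V=V$ and $\bar{\mathcal K}=s^2V/2$.*

*(b) For every $h\in(0,1)$ and $\lambda>0$, every strategy satisfies*

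$$\bar{\mathcal K}+\lambda\bar V\ge\frac1{4\pi}\int_{\mathbb R}\log\big(1+2\lambda S_0(\omega)\big)d\omega. \tag{15}$$

*(c) Let $\gamma\to\infty$ and $sh\to0$. Uniformly over strategies with $\bar{\mathcal K}\le s^2V/2$,*

$$\frac{\bar V}V\ge3\Big(\frac I\pi\Big)^{4/3}-o(1)=0.8649\ldots-o(1),$$

*where $I=\int_0^\infty(\sqrt{1+u^4}-u^2)\,du=\Gamma(1/4)^2/(6\sqrt\pi)$.*

*Proof.* (a) The first claim follows from Theorem 3(a) and (13). The integrand of the effort is

$$\frac{s^2}2\cdot\frac{M^2}N\cdot\frac rN\sum_i\chi_i+O(|M|^3/N^2).$$

The coupling of Section III A gives $\frac rN\sum_i\chi_i\to r\int_0^\infty w\,d\xi=1$ in $L^2$. With (13), this proves the second claim.

(b) The Gibbs variational inequality gives

$$\mathcal K_{N,t}+\frac\lambda N\,\mathbb E\int_0^tM^2du\ge-\log\mathbb E\exp\Big(-\frac\lambda N\int_0^t(M^0)^2du\Big).$$

By the central limit theorem in $L^2(0,t)$, the right side tends to $\frac12\sum_j\log(1+2\lambda\mu_j)$. Here $\mu_j$ are the eigenvalues of the covariance operator of one free device.

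We bound this Toeplitz determinant by the usual concavity argument (cf. [14]). Let $e_j$ be an orthonormal eigenbasis, with Fourier transforms $\hat e_j$. Each $|\hat e_j|^2/2\pi$ is a probability density, and $\mu_j=\frac1{2\pi}\int S_0|\hat e_j|^2d\omega$. By Jensen's inequality,

$$\log(1+2\lambda\mu_j)\ge\frac1{2\pi}\int\log(1+2\lambda S_0)\,|\hat e_j|^2d\omega .$$

Parseval's identity gives $\sum_j|\hat e_j(\omega)|^2=t$. Summing over $j$ and dividing by $t$ proves (15).

(c) Note that $h^2=sh/\gamma\to0$. Choose

$$d=(\pi/I)^{1/3},\qquad \lambda=\tfrac12h^2\gamma^2d^4,\qquad \Omega=2h^2\gamma d^2 .$$

Then $\Omega=2shd^2\to0$. Apply (14) with zero feedback. On $|\vartheta-\pi n|\le\delta$ it gives

$$2\lambda S_0=(1+O(\delta))\frac{\Omega^2}{\Omega^2u_n^4+(\vartheta-\pi n)^2},\qquad u_n=\frac{\pi n}{2d\sqrt\gamma}.$$

For fixed $R$, this eventually applies to all odd $n$ with $|u_n|\le R$. Keep only these intervals in (15), and use

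$$\int_{\mathbb R}\log\Big(1+\frac{\Omega^2}{\Omega^2u^4+x^2}\Big)dx=2\pi\Omega\big(\sqrt{1+u^4}-u^2\big).$$

Restricting this integral to $|x|\le\delta$ loses at most $2\Omega^2/\delta=o(\Omega)$.

The points $u_n$ have spacing $\pi/(d\sqrt\gamma)\to0$, so the sum over $n$ is a Riemann sum. Take the stated limit, and then let $\delta\to0$ and $R\to\infty$. The right side of (15) is at least

$$(1-o(1))\,\Omega\,\frac{d\sqrt\gamma}\pi\,I=(2-o(1))\,h^2\gamma^{3/2}.$$

Theorem 3(b) gives $V\sim\gamma^{-1/2}$, so $\bar{\mathcal K}\le(\frac12+o(1))h^2\gamma^{3/2}$. Therefore $\lambda\bar V\ge(\frac32-o(1))h^2\gamma^{3/2}$, which is $\bar V/V\ge3d^{-4}-o(1)$. ∎

## V. Conclusion

MFC changes the steady state of a finite ensemble, although it leaves the mean-field steady state intact. In the limit of Theorem 1, the scheduled switchings form a Coulomb plasma and screen one another. In a large ensemble with $1/(r\tau)\ll s\ll r\tau$, the variance of the consumption falls by a factor asymptotic to $\sqrt{sr\tau}/2$. In that range, broadcasting one meter reading gives a variance within $16\%$ of anything achievable at equal effort with full access to every device.

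Our results are iterated limits. We have not proved convergence to the plasma uniformly in $N$. In particular, the bounded fluctuations of Theorem 2(c) are established only when $h\to0$ is taken before $N\to\infty$. We expect them also at a fixed gain, when $r\tau$ grows like $N^2$. Loads with different periods, or with unequal heating and cooling speeds, remain to be studied.
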